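# The Stochastic Proximal Polyak Method with Arbitrary Step Sizes and Heavy-Tailed Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Schaipp, Gower and Ulbrich proved that `ProxSPS`, the proximal stochastic Polyak method, converges in expectation if the objective is $L$-smooth, the gradient variance is bounded and all step sizes are below $1/L$. We strengthen their convex theorem to a high-probability bound that holds for every step size sequence, allows nonsmooth losses, and needs only a $p$-th moment of the gradient noise, $p\in(1,2]$. The only further tail information in the bound is a quantile of the sampled loss at a solution, and we show that such a term is necessary. When this loss is light-tailed, the unmodified method attains the minimax rate jointly in sample size, effective dimension and confidence. For $p=2$ this is the sub-Gaussian rate. With a strongly convex regularizer, the step sizes depend on the regularization parameter alone. On the same problem class, `SGD` with any constant step size has an error that is polynomial in the inverse failure probability. We also remove the step size restriction from the weakly convex theorem.

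## 1 Introduction

We study the regularized stochastic problem

$$\min_{x\in\mathbb R^n}\psi(x):=f(x)+\varphi(x),\qquad f(x):=\mathbb E[f(x;S)],$$

where $\varphi$ is convex and each loss $f(\cdot;s)$ has a known lower bound $C(s)$. Given a sample $S_k$, a subgradient $g_k\in\partial f(x^k;S_k)$ and a step size $\alpha_k>0$, the method of Schaipp, Gower and Ulbrich (2023) computes

$$x^{k+1}=\arg\min_y\ \max\{f(x^k;S_k)+\langle g_k,y-x^k\rangle,\ C(S_k)\}+\varphi(y)+\frac{1}{2\alpha_k}\|y-x^k\|^2. \tag{ProxSPS}$$

We refer to their article as SGU. Its main results, Theorem 7 (convex) and Theorem 8 (weakly convex), remain true if the truncation at $C(S_k)$ is deleted. They therefore do not distinguish `ProxSPS` from proximal `SGD`. Our purpose is to prove guarantees that do.

### 1.1 Background and Contributions

**Polyak step size.** For $\varphi=0$, the method is the capped stochastic Polyak step of Berrada et al. (2020) and Loizou et al. (2021). It is also a model-based method in the sense of Asi and Duchi (2019) and Davis and Drusvyatskiy (2019). For smooth convex losses, Loizou et al. (2021) and Orvieto et al. (2022) allow any constant cap and obtain convergence to a neighborhood. SGU obtain exact convergence, but require $\alpha_k<1/L$. Schaipp, Gower and Taylor (2026) describe large step sizes through a stability index that depends on the iterates.

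*Contribution.* We remove the step size condition from both main theorems of SGU (Theorem 5). A run with step sizes $\alpha_k$ satisfies the recursion for any smaller step sizes $\gamma_k$, up to a penalty proportional to $\alpha_k-\gamma_k$. The $\gamma_k$ appear only in the analysis.

**Heavy tails.** Under moment assumptions alone, the error of `SGD` can be polynomial in $1/\delta$, where $\delta$ is the failure probability (Sadiev et al., 2023). The usual remedy is to clip gradients at a tuned threshold (Gorbunov et al., 2020, 2024; Das et al., 2024; Liu, 2025). For Polyak steps, Galli et al. (2026) prove high-probability bounds under interpolation and uniform smoothness of the sampled losses.

*Contribution.* Our main result, Theorem 3, needs no clipping, interpolation, smoothness or finite variance. As an example, take the setting of SGU, and let $\nu^2$ and $\omega^2$ bound the trace and the operator norm of the gradient covariance. A suitable constant step size then gives an error of order

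$$D\sqrt{\frac{\nu^2+\omega^2\ln(1/\delta)}{K}}+\frac{(LD^2+M)\ln(1/\delta)}{K}$$

after $K$ steps. Here $D$ is the initial distance to a solution, and $M$ bounds the gap between the sampled objective at that solution and its lower bound.

**Optimality.** High-probability lower bounds are known for gradient oracles (Liu, 2025). `ProxSPS` also sees function values, and a bound on $M$ restricts the problem class, so a separate argument is needed.

*Contribution.* Our leading noise term is optimal among all estimators that observe the sampled functions, even for $M=0$ (Theorem 6). Constant step size `SGD` does not attain it, and the dependence on $M$ cannot be dropped (Proposition 7).

Section 2 lists the assumptions and Section 3 explains the mechanism. Sections 4 and 5 contain the upper and lower bounds. The longer proofs are in the appendix.

## 2 Preliminaries

### 2.1 Notation

The samples $S_0,S_1,\dots$ are independent copies of $S$, and $\mathbb E_k$ is the expectation given $S_0,\dots,S_{k-1}$. The point $x^0$ and the step sizes are deterministic. We write $(u)_+=\max\{u,0\}$, and $\lesssim$ hides a universal constant. The tail average is

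$$\bar x^K:=\frac1{K-m}\sum_{k=m}^{K-1}x^{k+1},\qquad m:=\lfloor K/2\rfloor .$$

### 2.2 General assumptions

**Assumption 1.** Each $f(\cdot;s):\mathbb R^n\to\mathbb R$ is $\rho_s$-weakly convex, with $\rho:=\mathbb E[\rho_S]<\infty$, and is bounded below by $C(s)$. The variables $C(S)$ and $f(x;S)$ are integrable. We use $g_k=g(x^k;S_k)$ for a jointly measurable selection $g(x;s)\in\partial f(x;s)$ with mean $\bar g(x):=\mathbb E[g(x;S)]$. The function $\varphi:\mathbb R^n\to\mathbb R\cup\{\infty\}$ is proper, closed, bounded below and $\lambda$-strongly convex, with $\lambda\ge0$.

Compared with SGU, we have added that $C$ is integrable and that $\inf\varphi>-\infty$. The latter holds for norms, for indicator functions, and whenever $\lambda>0$.

**Assumption 2** (Lan, 2012). There are $L,G\ge0$ such that, for all $x,y$,

$$f(y)\le f(x)+\langle\bar g(x),y-x\rangle+\tfrac L2\|y-x\|^2+G\|y-x\| .$$

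This covers $L$-smooth $f$ with $G=0$, and convex $(G/2)$-Lipschitz $f$ with $L=0$. We read $1/L$ as $\infty$ if $L=0$.

**Assumption 3** (Liu, 2025). There are $p\in(1,2]$ and $0\le\omega\le\nu$ such that, for all $x$ and all unit vectors $u$,

$$\mathbb E\|g(x;S)-\bar g(x)\|^p\le\nu^p,\qquad \mathbb E|\langle g(x;S)-\bar g(x),u\rangle|^p\le\omega^p .$$

The first bound implies the second with $\omega=\nu$. The setting of SGU corresponds to $G=0$, $p=2$ and $\nu^2=\beta$.

By the *convex case* we mean that $\rho_s=0$ for all $s$ and that $\psi$ has a minimizer $x^\star$. We define

$$\sigma^2:=\inf\psi-\mathbb E[C(S)]-\inf\varphi$$

and, in the convex case,

$$D:=\|x^0-x^\star\|,\qquad \ell(s):=f(x^\star;s)-C(s)+\varphi(x^\star)-\inf\varphi\ \ge 0 .$$

Note that $\mathbb E[\ell(S)]=\sigma^2$.

**Normalization.** Subtracting $C(s)$ from $f(\cdot;s)$ and $\inf\varphi$ from $\varphi$ changes neither the iterates, nor the optimality gaps, nor the constants above. In the lemmas and in the proofs of upper bounds we therefore take $C=0$ and $\inf\varphi=0$. Then $\sigma^2=\inf\psi$ and $\ell(s)=f(x^\star;s)+\varphi(x^\star)$.

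### 2.3 Convex analysis

If $\eta>0$ and $\eta(\rho-\lambda)<1$, the minimum in

$$\mathrm{env}^\eta_\psi(x):=\min_y\ \psi(y)+\tfrac1{2\eta}\|y-x\|^2$$

is attained at a unique point $\hat x$, and $\nabla\mathrm{env}^\eta_\psi(x)=(x-\hat x)/\eta$. The norm of this gradient is the standard stationarity measure for weakly convex problems (Davis and Drusvyatskiy, 2019).

## 3 The unregularized case

The mechanism is easiest to see for convex losses with $\varphi=0$ and $C=0$. For $g_k\ne0$ the update is $x^{k+1}=x^k-\tau_kg_k$ with $\tau_k=\min\{\alpha_k,f(x^k;S_k)/\|g_k\|^2\}$. Hence

$$\|x^{k+1}-x^\star\|^2-\|x^k-x^\star\|^2\le-2\tau_k\big(f(x^k;S_k)-\ell(S_k)\big)+\tau_kf(x^k;S_k)\le2\alpha_k\ell(S_k).$$

A large gradient can produce a long step, but its effect on the distance to $x^\star$ is bounded above in terms of $\ell(S_k)$. This holds for every $\alpha_k$. An exponential supermartingale argument needs boundedness only on this side. We will therefore combine a cap of this kind with the usual bound involving the gradient noise.

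## 4 The regularized case

### 4.1 Two bounds for one step

Let $d_k:=x^{k+1}-x^k$, $\xi_k:=g_k-\bar g(x^k)$ and

$$\zeta_k(z):=f(z;S_k)-f(z)-f(x^k;S_k)+f(x^k).$$

The first lemma compares the actual step with a smaller one. Related comparisons occur for passive-aggressive updates (Shalev-Shwartz and Singer, 2007) and in the proofs of Loizou et al. (2021).

**Lemma 1.** Let Assumptions 1 and 2 hold. For all $z\in\operatorname{dom}\varphi$ and $0<\gamma_k\le\alpha_k$,

$$\begin{aligned}
&(1+\alpha_k\lambda)\|x^{k+1}-z\|^2+2\gamma_k\big(\psi(x^{k+1})-\psi(z)\big)\\
&\quad\le(1+\alpha_k\rho_{S_k})\|x^k-z\|^2+2(\alpha_k-\gamma_k)\big(f(z;S_k)+\varphi(z)\big)+2\gamma_k\zeta_k(z)\\
&\qquad+2\gamma_k(\|\xi_k\|+G)\|d_k\|-(1-\gamma_kL)\|d_k\|^2 .
\end{aligned}$$

*Proof.* Let $\psi_k(y):=(f(x^k;S_k)+\langle g_k,y-x^k\rangle)_++\varphi(y)$. The subproblem is $(\lambda+1/\alpha_k)$-strongly convex, so, as in Lemma 6 of SGU,

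$$(1+\alpha_k\lambda)\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\|d_k\|^2+2\alpha_k\big(\psi_k(z)-\psi_k(x^{k+1})\big). \tag{1}$$

Weak convexity and $f(z;S_k)\ge0$ give

$$\psi_k(z)\le f(z;S_k)+\varphi(z)+\tfrac{\rho_{S_k}}2\|x^k-z\|^2. \tag{2}$$

Since $\psi_k\ge0$, we have $\alpha_k\psi_k(x^{k+1})\ge\gamma_k\psi_k(x^{k+1})$. By Assumption 2,

$$\begin{aligned}
\psi_k(x^{k+1})&\ge f(x^k;S_k)+\langle g_k,d_k\rangle+\varphi(x^{k+1})\\
&\ge\psi(x^{k+1})+f(x^k;S_k)-f(x^k)-(\|\xi_k\|+G)\|d_k\|-\tfrac L2\|d_k\|^2 .
\end{aligned}$$

Insert these three bounds into (1), and split the coefficient of $f(z;S_k)+\varphi(z)$ as $2(\alpha_k-\gamma_k)+2\gamma_k$. ∎

In the convex case, write $r_k:=\|x^k-x^\star\|$, $\Delta_k:=\psi(x^k)-\psi(x^\star)$, $\ell_k:=\ell(S_k)$, $\zeta_k:=\zeta_k(x^\star)$ and

$$Z_k:=(1+\alpha_k\lambda)r_{k+1}^2-r_k^2+2\gamma_k\Delta_{k+1}.$$

**Lemma 2.** Let Assumptions 1–3 hold in the convex case, and let $0<\gamma_k\le\alpha_k$ with $\gamma_kL<1$. Then:

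(i) $Z_k\le2(\alpha_k-\gamma_k)\ell_k+2\gamma_k\zeta_k+\dfrac{\gamma_k^2(\|\xi_k\|+G)^2}{1-\gamma_kL}$.

(ii) $r_{k+1}^2\le r_k^2+2\alpha_k\ell_k$ and $Z_k\le2\alpha_k\ell_k+2\gamma_k(\sigma^2+Lr_{k+1}^2+2Gr_{k+1})$.

(iii) $\mathbb E_k[\zeta_k]=0$ and $\mathbb E_k|\zeta_k|^p\le(\omega r_k)^p$.

*Proof.* (i) Take $z=x^\star$ in Lemma 1 and maximize the right-hand side over $\|d_k\|$.

(ii) From (1), (2) and $\psi_k\ge\varphi$,

$$(1+\alpha_k\lambda)r_{k+1}^2\le r_k^2+2\alpha_k\ell_k-2\alpha_k\varphi(x^{k+1}).$$

Since $\varphi\ge0$ and $\gamma_k\le\alpha_k$, this gives the first claim and $Z_k\le2\alpha_k\ell_k+2\gamma_k(f(x^{k+1})-\sigma^2)$. Now apply Assumption 2 at $x^\star$ to the points $x^{k+1}$ and $2x^\star-x^{k+1}$, and add. The linear terms cancel, and $f\ge0$ yields

$$f(x^{k+1})\le f(x^{k+1})+f(2x^\star-x^{k+1})\le2f(x^\star)+Lr_{k+1}^2+2Gr_{k+1}.$$

Finally, $f(x^\star)\le\sigma^2$.

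(iii) The mean is zero by the definition of $f$. Let $x_u:=x^k+u(x^\star-x^k)$. We have $\bar g(x)\in\partial f(x)$, and the increment of a finite convex function along a segment is the integral of any subgradient selection. Hence

$$\zeta_k=\int_0^1\langle g(x_u;S_k)-\bar g(x_u),x^\star-x^k\rangle\,du .$$

Apply Jensen's inequality, Tonelli's theorem and Assumption 3. ∎

### 4.2 Convergence analysis

#### 4.2.1 Bounds with high probability

The following is our main result. The quantities $\Lambda$, $M$, $\gamma_k$ and $w_k$ are parameters of the bound and are not used by the method. The proof is in Appendix A.1.

**Theorem 3.** Let Assumptions 1–3 hold in the convex case. Let $\mu\ge0$ satisfy $\psi(x)-\psi(x^\star)\ge\frac\mu2\|x-x^\star\|^2$ for all $x$. Run `ProxSPS` with arbitrary step sizes $\alpha_k>0$. Fix $K\ge1$, $\Lambda\ge1$, $M\ge\sigma^2$ and deterministic sequences with

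$$0<\gamma_k\le\min\{\alpha_k,\bar\gamma\},\quad\bar\gamma:=\frac1{36L\Lambda},\qquad w_0=1,\quad1\le\frac{w_{k+1}}{w_k}\le1+\alpha_k\lambda+\frac{\gamma_k\mu}2 .$$

Let $\Gamma:=\big(\sum_{k<K}(w_k\gamma_k^2)^{p/2}\big)^{2/p}$ and

$$\begin{aligned}
B:={}&D^2+9\sum_{k<K}w_k\big((\alpha_k-\gamma_k)\sigma^2+\gamma_k^2G^2\big)+23\Lambda^{1-2/p}(\nu^2+\Lambda\omega^2)\Gamma\\
&+\max_{k<K}w_k\big(12\Lambda M\alpha_k+900\Lambda^2G^2\gamma_k^2\big).
\end{aligned}$$

Then, with probability at least $1-e^{-\Lambda}-K\,\mathbb P(\ell(S)>M)$,

$$w_k\|x^k-x^\star\|^2+\sum_{j<k}w_j\gamma_j\big(\psi(x^{j+1})-\psi(x^\star)\big)\le5B\qquad\text{for all }k\le K. \tag{3}$$

To state rates, define

$$\epsilon_K:=\sqrt{\omega^2+\frac{\nu^2}\Lambda}\,\Big(\frac\Lambda K\Big)^{1-1/p}+G\Big(\frac1{\sqrt K}+\frac\Lambda K\Big).$$

**Corollary 4.** In the setting of Theorem 3, each of the following holds with probability at least $1-e^{-\Lambda}-K\,\mathbb P(\ell(S)>M)$.

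a) If $\alpha_k=\alpha$ for any $\alpha>0$, then

$$\psi(\bar x^K)-\psi(x^\star)\lesssim(1+\alpha L\Lambda)\Big(\frac{D^2}{\alpha K}+\frac{M\Lambda}K\Big)+\alpha K\epsilon_K^2+(36\alpha L\Lambda-1)_+\sigma^2 .$$

In particular, $\alpha=\min\{D/(K\epsilon_K),\bar\gamma\}$, if positive and finite, gives

$$\psi(\bar x^K)-\psi(x^\star)\lesssim D\epsilon_K+\frac{(LD^2+M)\Lambda}K . \tag{4}$$

b) Let $\lambda>0$, $\alpha_k=\frac2{\lambda(k+1)}$ and $k_0:=72L\Lambda/\lambda$. Then

$$\lambda\|x^K-x^\star\|^2\lesssim\frac{\epsilon_K^2}\lambda+\frac{M\Lambda}K+\frac{\lambda D^2+k_0^2\sigma^2}{K^2}. \tag{5}$$

If $K\ge2k_0$, the same bound holds for $\psi(\bar x^K)-\psi(x^\star)$.

c) Let $p=2$, $G=0$ and $\alpha_k=\alpha/\sqrt{k+1}$ for any $\alpha>0$. Then

$$\psi(\bar x^K)-\psi(x^\star)\lesssim\Big(\frac1{\alpha\sqrt K}+\frac{L\Lambda}K\Big)\Big(D^2+\alpha M\Lambda+\alpha^2L\Lambda\sigma^2+\alpha^2(\nu^2+\Lambda\omega^2)(1+\ln K)\Big).$$

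d) Let $p=2$, $G=0$, $\mu>0$ and $\alpha_k=\alpha$ for any $\alpha>0$. With $\gamma:=\min\{\alpha,\bar\gamma\}$ and $q:=\alpha\lambda+\gamma\mu/2$,

$$\|x^K-x^\star\|^2\lesssim(1+q)^{-K}D^2+\alpha M\Lambda+\frac{(\alpha-\gamma)\sigma^2+\gamma^2(\nu^2+\Lambda\omega^2)}q .$$

The proof is in Appendix A.2.

**Remark 1 ($\ell_2$-regularization).** For $\varphi=\frac\lambda2\|\cdot\|^2$, the user chooses $\lambda$ and the update has a closed form (SGU, Lemma 1). The schedule in b) then needs no knowledge of $L,G,\nu,\omega,p,M,K$ or the confidence level. Theorem 7a) of SGU needs a shift of the schedule of order $L/\lambda$ and has an additional factor $\ln K$.

**Remark 2 (the size of $M$).** For a finite sum, $M=\max_s\ell(s)$ is admissible. Heavy-tailed gradients also need not make $M$ large. Consider a well-specified logistic model with true parameter $x^\star$, where

$$f(x;(v,y))=\ln(1+e^{-y\langle v,x\rangle}),\qquad C=0,\qquad\varphi=0 .$$

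Assumptions 1–3 hold with $L=0$ as soon as $\mathbb E\|v\|^p<\infty$. Since $e^{\ell(v,y)}=1/\mathbb P(y\mid v)$, we have $\mathbb E[e^{\ell(S)}]=2$ for every feature distribution. By Markov's inequality, $M=\Lambda+\ln(2K)$ gives a total failure probability of at most $2e^{-\Lambda}$.

#### 4.2.2 Bounds in expectation

In expectation, no tail condition on $\ell$ is needed, and weakly convex losses are also covered. The proof is in Appendix A.3.

**Theorem 5.** Let Assumptions 1–3 hold with $p=2$ and $G=0$. Let $\theta>1$ and let $\alpha_k>0$ be arbitrary.

a) In the convex case, for all $0<\gamma_k\le\min\{\alpha_k,(1-1/\theta)/L\}$,

$$(1+\alpha_k\lambda)\mathbb E[r_{k+1}^2]+2\gamma_k\mathbb E[\Delta_{k+1}]\le\mathbb E[r_k^2]+\theta\nu^2\gamma_k^2+2(\alpha_k-\gamma_k)\sigma^2 .$$

b) Let $\eta>0$ with $\eta(\rho-\lambda)<1$, and let $0<\gamma_k\le\min\{\alpha_k,(1-1/\theta)/(L+1/\eta)\}$. With $\Pi:=\prod_{k<K}(1+(\alpha_k-\gamma_k)/\eta)$,

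$$\begin{aligned}
&\frac{1-\eta(\rho-\lambda)}2\sum_{k<K}\frac{\alpha_k}{1+\alpha_k\lambda}\mathbb E\|\nabla\mathrm{env}^\eta_\psi(x^k)\|^2\\
&\qquad\le\Pi\Big(\mathrm{env}^\eta_\psi(x^0)-\inf\psi+\frac{\theta\nu^2}{2\eta}\sum_{k<K}\gamma_k^2\Big)+(\Pi-1)\sigma^2 .
\end{aligned}$$

When $\gamma_k=\alpha_k$ is admissible, part a) is exactly the recursion in Theorem 7 of SGU. Part b) is then their Theorem 8, apart from the factors $1+\alpha_k\lambda$. We keep these factors because they divide a negative term in the proof.

For $\alpha_k=\alpha/\sqrt{k+1}$ and any $c>0$,

$$\sum_{k\ge0}(\alpha_k-c)_+\le\sum_{1\le j\le\alpha^2/c^2}\frac\alpha{\sqrt j}\le\frac{2\alpha^2}c . \tag{6}$$

Take $\theta=2$ and the largest admissible $\gamma_k$. Summing a) and using convexity gives, for every $\alpha>0$,

$$\mathbb E[\psi(\bar x^K)-\psi(x^\star)]\le\Big(\frac1{\alpha\sqrt K}+\frac{2L}K\Big)\big(D^2+8\alpha^2L\sigma^2+2\alpha^2\nu^2(1+\ln K)\big).$$

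In b), with $\rho>0$ and $\eta=1/(2\rho)$, we get $\Pi\le\exp(8\alpha^2\rho(L+2\rho))$ uniformly in $K$. Thus the stationarity rate $O(\ln K/\sqrt K)$ also holds for every $\alpha$.

#### 4.2.3 Comparison to existing theory

The bounds of Schaipp, Gower and Taylor (2026) concern unregularized problems and contain the expected stability index. They bound this index by the minimum of $\alpha_k\mathbb E\|g_k\|^2$ and $\mathbb E[f(x^k)-C(S)]$, both of which depend on the trajectory. Theorems 3 and 5 involve only problem constants.

Galli et al. (2026) use that, under interpolation, the distance to $x^\star$ never increases. For $\varphi=0$ and exact lower bounds, this is the case $\ell\equiv0$ of Lemma 2(ii). Their extension beyond interpolation treats constant step size `SGD` with uniformly smooth losses and sub-Gaussian gradients at $x^\star$. We need neither condition.

Let $d_{\rm eff}:=\nu^2/\omega^2$. For proximal clipped `SGD` on Lipschitz problems, Theorem 1 of Liu (2025), which refines Das et al. (2024), has a noise term of order

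$$D\omega\Big(\frac{d_{\rm eff}+\sqrt{d_{\rm eff}}\,\ln(1/\delta)}K\Big)^{1-1/p}.$$

With $\Lambda=\max\{d_{\rm eff},\ln(1/\delta)\}$, the noise term in (4) is of order

$$D\omega\Big(\frac{d_{\rm eff}+\ln(1/\delta)}K\Big)^{1-1/p}.$$

The price is the term $M\Lambda/K$ and access to loss values, neither of which clipping needs. Zhang et al. (2026) address the extra factor $\sqrt{d_{\rm eff}}$ for general gradient oracles. Our claim is that plain `ProxSPS` attains the smaller rate, and we make no priority claim for the rate itself.

Last-iterate function values are a separate question. See Vaidyan et al. (2026) and Condat and Richtárik (2026) for proximal `SGD`, and arXiv:2612.11644 for truncated models with a tuned step size in fixed dimension.

## 5 Lower bounds

The proofs for this section are in Appendices A.4 and A.5.

**Theorem 6.** Let $p\in(1,2]$, $\omega>0$, $\Lambda\ge2$ and $K\ge\max\{n,\Lambda\}$. Put

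$$\underline\epsilon:=\omega\Big(\frac{\max\{n,\Lambda\}}{4K}\Big)^{1-1/p}.$$

Let $\hat x$ be any, possibly randomized, estimator that observes $f(\cdot;S_0),\dots,f(\cdot;S_{K-1})$. There are convex problems satisfying Assumptions 1–3 with $\nu=\sqrt n\,\omega$ and the following properties.

a) Given $D>0$, there is a problem with $\varphi=0$, $\|x^\star\|=D$ and $\ell\equiv0$ for which

$$\mathbb P\big(\psi(\hat x)-\psi(x^\star)\ge D\underline\epsilon/16\big)>e^{-\Lambda}.$$

It satisfies Assumption 2 both with $(L,G)=(\underline\epsilon/D,0)$ and with $(L,G)=(0,\underline\epsilon)$.

b) Given $\lambda>0$, there is a problem with $\varphi=\frac\lambda2\|\cdot\|^2$, $(L,G)=(0,\underline\epsilon)$ and $\ell\equiv\varphi(x^\star)=\underline\epsilon^2/(512\lambda)$ for which

$$\mathbb P\big(\psi(\hat x)-\psi(x^\star)\ge\underline\epsilon^2/(512\lambda)\big)>e^{-\Lambda}.$$

Apply Corollary 4 to these problems with $x^0=0$ and with $\max\{n,\Lambda\}$ in place of $\Lambda$. Then (4) and (5) give $O(D\underline\epsilon)$ and $O(\underline\epsilon^2/\lambda)$, which match Theorem 6 up to universal constants.

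The last result adapts the rare-jump idea of Sadiev et al. (2023) to losses with a common minimizer.

**Proposition 7.** Let $p\in(1,2]$, $\alpha,D,\nu>0$, $K\ge1$ and $\delta\in(0,1/8]$. Put

$$H:=\nu\Big(\frac K{8\delta}\Big)^{1/p},\qquad\mu:=\min\Big\{\frac1{2\alpha K},\frac H{4DK}\Big\},\qquad L:=\mu+\frac{8\delta H}{DK}.$$

There is a one-dimensional convex problem satisfying Assumptions 1–3, with $\varphi=0$, $C=0$, $G=0$, $\ell\equiv0$ and $|x^0-x^\star|=D$, on which `SGD` with step size $\alpha$ obeys

$$\mathbb P\Big(f(\bar x^K)-f(x^\star)\ge\max\Big\{\frac{DH}{32K},\frac{\alpha H^2}{64K}\Big\}\Big)\ge\delta .$$

The same holds for `ProxSPS` run with the loose lower bound $C\equiv-4\alpha H^2$.

Thus, for every constant step size, `SGD` can have an error of order $D\nu\delta^{-1/p}K^{1/p-1}$ with probability $\delta$, even when $M=0$. With the loose lower bound we have $\ell\equiv M:=4\alpha H^2$, and the error of `ProxSPS` is at least $M/(256K)$ with probability at least $\delta$. As $\delta\to0$, this grows like $\delta^{-2/p}$ while $\alpha L\to1/(2K)$. So the hypotheses of SGU alone cannot give a logarithmic dependence on $1/\delta$.

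## 6 Conclusion

The truncation in `ProxSPS` bounds the increase of the distance to a solution by the sampled loss at that solution. This makes an upper bound on the step size unnecessary. When that loss is light-tailed, it also gives optimal deviation bounds under heavy-tailed gradients. Our weakly convex result holds only in expectation, and we do not claim that the terms involving $L$, or the factor $\Pi$, are sharp.

## References

- H. Asi, J. Duchi (2019). Stochastic (approximate) proximal point methods: convergence, optimality, and adaptivity. *SIAM J. Optim.*
- L. Berrada, A. Zisserman, M. P. Kumar (2020). Training neural networks for and by interpolation. *ICML*.
- O. Catoni (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*
- L. Condat, P. Richtárik (2026). Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent. arXiv:2611.32428.
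- A. Das, D. Nagaraj, S. Pal, A. Suggala, P. Varshney (2024). Near-optimal streaming heavy-tailed statistical estimation with clipped SGD. arXiv:2410.20135.
- D. Davis, D. Drusvyatskiy (2019). Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*
- L. Galli, D. A. Parletta, A. Paudice (2026). Taming the tails of stochastic gradient descent in the interpolation regime. arXiv:2611.24562.
- E. Gorbunov, M. Danilova, A. Gasnikov (2020). Stochastic optimization with heavy-tailed noise via accelerated gradient clipping. *NeurIPS*.
- E. Gorbunov et al. (2024). High-probability convergence for composite and distributed stochastic minimization and variational inequalities with heavy-tailed noise. arXiv:2310.01860.
- G. Lan (2012). An optimal method for stochastic composite optimization. *Math. Program.*
- Z. Liu (2025). Clipped gradient methods for nonsmooth convex optimization under heavy-tailed noise: a refined analysis. arXiv:2512.23178.
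- N. Loizou, S. Vaswani, I. Laradji, S. Lacoste-Julien (2021). Stochastic Polyak step-size for SGD: an adaptive learning rate for fast convergence. *AISTATS*.
- A. Orvieto, S. Lacoste-Julien, N. Loizou (2022). Dynamics of SGD with stochastic Polyak stepsizes: truly adaptive variants and convergence to exact solution. *NeurIPS*.
- A. Sadiev et al. (2023). High-probability bounds for stochastic optimization and variational inequalities: the case of unbounded variance. *ICML*.
- F. Schaipp, R. M. Gower, A. Taylor (2026). Step-size stability in stochastic optimization: a theoretical perspective. arXiv:2602.09842.
- F. Schaipp, R. M. Gower, M. Ulbrich (2023). A stochastic proximal Polyak step size. *TMLR*; arXiv:2301.04935.
- S. Shalev-Shwartz, Y. Singer (2007). A primal-dual perspective of online learning algorithms. *Machine Learning*.
- K. K. T. Vaidyan, M. P. Friedlander, A. Alacaoglu (2026). Convergence rate of the last iterate of stochastic proximal algorithms. arXiv:2602.05489.
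- H. Zhang et al. (2026). Sharp high-probability statistical rates for heavy-tailed nonsmooth convex optimization. arXiv:2610.00260.
- Optimal last-iterate learning rates for stochastic subgradient and proximal point methods with constant stepsizes (2026). arXiv:2612.11644.

## A Missing Proofs

### A.1 Proof of Theorem 3

The induction on the size of the iterates follows Gorbunov et al. (2020). Truncation inside an exponential moment is a classical device; compare Catoni (2012). Here the truncation is supplied by Lemma 2(ii).

We may assume $B>0$. The argument remains valid for any number larger than $B$, so the case $B=0$ follows by a limit.

Let $V_k$ be the left-hand side of (3), so that $V_0=D^2\le B$, and put $t:=\Lambda/B$. The condition on $w_{k+1}$ and $\frac\mu2r_{k+1}^2\le\Delta_{k+1}$ give

$$V_{k+1}-V_k\le w_kZ_k. \tag{7}$$

**Step 1: the increments are bounded above.** Suppose that $V_k\le5B$ and $\ell_k\le M$. The definitions of $B$ and $\bar\gamma$ imply

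$$w_k\alpha_kM\le\frac B{12\Lambda},\qquad\gamma_kL\le\frac1{36\Lambda},\qquad\sqrt{w_k}\,\gamma_kG\le\frac{\sqrt B}{30\Lambda}.$$

The first part of Lemma 2(ii) gives $w_kr_{k+1}^2\le5B+2w_k\alpha_kM\le6B$. Since $\gamma_k\sigma^2\le\alpha_kM$, the second part gives

$$w_kZ_k\le4w_k\alpha_kM+12\gamma_kLB+4\sqrt{w_k}\,\gamma_kG\sqrt{6B}\le\Big(\frac13+\frac13+\frac{4\sqrt6}{30}\Big)\frac B\Lambda\le\frac1t. \tag{8}$$

**Step 2: an exponential moment.** By Lemma 2(i) and $\gamma_kL\le1/36$, we always have

$$tw_kZ_k\le a_k+b_k+c_k, \tag{9}$$

where

$$a_k:=2tw_k\gamma_k\zeta_k,\qquad b_k:=3tw_k\gamma_k^2\|\xi_k\|^2,\qquad c_k:=tw_k\big(2(\alpha_k-\gamma_k)\ell_k+3\gamma_k^2G^2\big).$$

Define $X_k:=\exp(\min\{1,a_k+b_k+c_k\})$ if $V_k\le5B$, and $X_k:=1$ otherwise. The event $\{V_k\le5B\}$ is determined by $S_0,\dots,S_{k-1}$, and on it $w_kr_k^2\le5B$. Lemma 8, Lemma 2(iii) and Assumption 3 therefore give $\mathbb E_k[X_k]\le1+\pi_k$, where

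$$\pi_k:=(20t^2B\omega^2w_k\gamma_k^2)^{p/2}+e\,(3t\nu^2w_k\gamma_k^2)^{p/2}+9tw_k\big((\alpha_k-\gamma_k)\sigma^2+\gamma_k^2G^2\big)$$

is deterministic. Sum each of the three terms over $k<K$. By the definition of $B$, the first two sums satisfy

$$\Big(\frac{20\Lambda^2\omega^2\Gamma}B\Big)^{p/2}\le\Lambda,\qquad e\Big(\frac{3\Lambda\nu^2\Gamma}B\Big)^{p/2}\le e\sqrt{\frac3{23}}\,\Lambda\le\Lambda ,$$

and the third is at most $tB=\Lambda$. Hence $\sum_{k<K}\pi_k\le3\Lambda$.

The process $\prod_{j<k}e^{-\pi_j}X_j$ is a nonnegative supermartingale that starts at $1$. By Ville's maximal inequality, it exceeds $e^\Lambda$ at some time with probability at most $e^{-\Lambda}$. With a union bound for the $\ell_j$, the following holds with the probability stated in the theorem:

$$\prod_{j<k}X_j\le e^{4\Lambda}\ \text{ for all }k\le K,\qquad\ell_j\le M\ \text{ for all }j<K. \tag{10}$$

**Step 3: induction.** Assume (10), let $k\le K$, and suppose that $V_j\le5B$ for all $j<k$. By (8) and (9), $\exp(tw_jZ_j)\le X_j$ for all $j<k$. Then (7) yields $\exp(t(V_k-V_0))\le e^{4\Lambda}$. Hence $V_k\le D^2+4B\le5B$. ∎

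### A.2 Proof of Corollary 4

Take $\gamma_k=\min\{\alpha_k,\bar\gamma\}$, so that $1/\gamma_k\le1/\alpha_k+36L\Lambda$. From (3) and convexity,

$$r_K^2\le\frac{5B}{w_K},\qquad\psi(\bar x^K)-\psi(x^\star)\le\frac{10B}{K\min_{m\le k<K}w_k\gamma_k}. \tag{11}$$

If $w_k\gamma_k^2\le\kappa^2$ for all $k<K$, then $\Gamma\le\kappa^2K^{2/p}$. In that case the terms of $B$ involving $\nu$, $\omega$ or $G$ add up to $O(\kappa^2K^2\epsilon_K^2)$. Each claim follows by inserting the estimates below into (11).

**Proof of a).** Take $w_k=1$ and write $\gamma_k=\gamma$. Then

$$B\lesssim D^2+K(\alpha-\gamma)\sigma^2+\gamma^2K^2\epsilon_K^2+\alpha M\Lambda,\qquad\frac{\alpha-\gamma}\gamma=(36\alpha L\Lambda-1)_+ .$$

**Proof of b).** Take $w_k=(k+1)(k+2)/2$. Then $w_{k+1}/w_k=1+\alpha_k\lambda$, $w_k\alpha_k=(k+2)/\lambda$ and $w_k\gamma_k^2\le4/\lambda^2$. Moreover $\gamma_k=\alpha_k$ whenever $k+1\ge k_0$, so $\sum_kw_k(\alpha_k-\gamma_k)\le2k_0^2/\lambda$. Thus

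$$B\lesssim D^2+\frac{k_0^2\sigma^2}\lambda+\frac{K^2\epsilon_K^2}{\lambda^2}+\frac{KM\Lambda}\lambda .$$

We have $w_K\ge K^2/2$. If $K\ge2k_0$, then also $w_k\gamma_k\ge K/(2\lambda)$ for all $k\ge m$.

**Proof of c).** Take $w_k=1$. Then $\Gamma\le\alpha^2(1+\ln K)$, and (6) gives $\sum_k(\alpha_k-\gamma_k)\le72\alpha^2L\Lambda$. The minimum in (11) is $\min\{\alpha/\sqrt K,\bar\gamma\}$.

**Proof of d).** Take $w_k=(1+q)^k$. Then $\sum_{k<K}w_k\le w_K/q$ and $\max_{k<K}w_k\le w_K$. ∎

### A.3 Proof of Theorem 5

**Proof of a).** Take expectations in Lemma 2(i). Use $\mathbb E_k[\ell_k]=\sigma^2$, $\mathbb E_k[\zeta_k]=0$ and $1/(1-\gamma_kL)\le\theta$.

**Proof of b).** We follow the envelope argument of Davis and Drusvyatskiy (2019) and SGU, starting from Lemma 1. Let $\Phi_k:=\mathrm{env}^\eta_\psi(x^k)$, let $\hat x^k$ be the corresponding minimizer, and put $u_k:=\|x^k-\hat x^k\|$. By definition of $\hat x^k$,

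$$\psi(\hat x^k)=\Phi_k-\frac{u_k^2}{2\eta},\qquad\psi(\hat x^k)-\psi(x^{k+1})\le\frac{\|d_k\|^2-u_k^2}{2\eta}.$$

The condition on $\gamma_k$ implies

$$2\gamma_k\|\xi_k\|\|d_k\|-(1-\gamma_kL-\gamma_k/\eta)\|d_k\|^2\le\theta\gamma_k^2\|\xi_k\|^2 .$$

Lemma 1 with $z=\hat x^k$ therefore gives

$$\begin{aligned}
(1+\alpha_k\lambda)\mathbb E_k\|x^{k+1}-\hat x^k\|^2&\le(1+\alpha_k\rho-\gamma_k/\eta)u_k^2+2(\alpha_k-\gamma_k)\psi(\hat x^k)+\theta\nu^2\gamma_k^2\\
&=(1+\alpha_k\rho-\alpha_k/\eta)u_k^2+2(\alpha_k-\gamma_k)\Phi_k+\theta\nu^2\gamma_k^2 .
\end{aligned}$$

We also have $\Phi_{k+1}\le\Phi_k+(\|x^{k+1}-\hat x^k\|^2-u_k^2)/(2\eta)$, $u_k=\eta\|\nabla\mathrm{env}^\eta_\psi(x^k)\|$ and $\Phi_k\ge0$. Hence

$$\mathbb E[\Phi_{k+1}]+A_k\le\Big(1+\frac{\alpha_k-\gamma_k}\eta\Big)\mathbb E[\Phi_k]+\frac{\theta\nu^2\gamma_k^2}{2\eta},$$

where

$$A_k:=\frac{\alpha_k(1-\eta(\rho-\lambda))}{2(1+\alpha_k\lambda)}\,\mathbb E\|\nabla\mathrm{env}^\eta_\psi(x^k)\|^2\ge0 .$$

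All the multiplicative factors are at least $1$, so induction yields

$$\mathbb E[\Phi_K]+\sum_{k<K}A_k\le\Pi\Big(\Phi_0+\frac{\theta\nu^2}{2\eta}\sum_{k<K}\gamma_k^2\Big).$$

The claim follows from $\Phi_K\ge\inf\psi=\sigma^2$. ∎

### A.4 Proof of Theorem 6

We use the standard argument that unobserved coordinates cannot be guessed. For $a>0$, let $h_a$ be the Huber function, equal to $u^2/(2a)$ for $|u|\le a$ and to $|u|-a/2$ otherwise. Put

$$q:=\frac{\max\{n,\Lambda\}}{4K}\le\frac14,\qquad H:=\tfrac12\sqrt n\,\omega q^{-1/p},\qquad a:=\frac D{\sqrt n}.$$

For a), take $h=h_a$. For b), take $h=|\cdot|$ and $D=\underline\epsilon/(16\lambda)$.

Let $\mathbb P(S=0)=1-q$ and $\mathbb P(S=i)=q/n$ for $i=1,\dots,n$. For $\vartheta\in\{-1,1\}^n$, set $C=0$, $f(x;0)=0$ and $f(x;i)=Hh(x_i-a\vartheta_i)$. Then

$$f(x)=\frac{\underline\epsilon}{2\sqrt n}\sum_{i=1}^nh(x_i-a\vartheta_i).$$

This function is $(\underline\epsilon/2)$-Lipschitz, and in case a) it is $\underline\epsilon/(2D)$-smooth. Since $h$ is $1$-Lipschitz, for unit vectors $u$ we have

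$$\mathbb E\|g(x;S)\|^p\le qH^p=\Big(\frac{\sqrt n\,\omega}2\Big)^p,\qquad\mathbb E|\langle g(x;S),u\rangle|^p\le\frac{qH^p}n\sum_i|u_i|^p\le\Big(\frac\omega2\Big)^p .$$

Centering at most doubles an $L^p$ norm, so Assumption 3 holds.

In both cases $x^\star=a\vartheta$. In b), this follows from $\lambda a\le\underline\epsilon/(2\sqrt n)$. The stated values of $\ell$ follow.

Now draw $\vartheta$ uniformly. Call a coordinate *unseen* if it is not sampled, and *wrong* if $\hat x_i\vartheta_i\le0$. Condition on the sampled indices, the observed functions and the randomness of the estimator. The unseen signs are then still independent and uniform. By symmetry under flipping all of them, at least half of the unseen coordinates are wrong with conditional probability at least $1/2$.

- If $n\ge\Lambda$, the expected number of nonzero samples is $n/4$. By Markov's inequality, at least $n/2$ coordinates are unseen with probability at least $1/2$.
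- If $n<\Lambda$, all coordinates are unseen with probability $(1-q)^K\ge e^{-2qK}=e^{-\Lambda/2}$.

Since $\Lambda\ge2$, both $1/4$ and $e^{-\Lambda/2}/2$ exceed $e^{-\Lambda}$. So, for some fixed $\vartheta$, at least $n/4$ coordinates are wrong with probability greater than $e^{-\Lambda}$.

Each wrong coordinate has $h(\hat x_i-a\vartheta_i)\ge a/2$. On this event, therefore, $f(\hat x)\ge D\underline\epsilon/16$, which proves a). For b), use $\psi(\hat x)\ge f(\hat x)\ge\underline\epsilon^2/(256\lambda)$ and $\psi(x^\star)=\underline\epsilon^2/(512\lambda)$. ∎

### A.5 Proof of Proposition 7

Let $S$ be Bernoulli with mean $q:=4\delta/K$, and set

$$f(x;s)=\tfrac\mu2x^2+sHh_{D/2}(x),\qquad x^0=D .$$

Then $x^\star=0$, $\ell\equiv0$, and $f$ is $L$-smooth. The $p$-th moment of the noise is at most $H^p\,\mathbb E|S-q|^p\le2qH^p=\nu^p$. Since $\alpha\mu\le1/(2K)$, we have $(1-\alpha\mu)^j\in[1/2,1]$ for $0\le j\le K$.

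Suppose first that $\alpha H<2D$. Then $\mu=H/(4DK)$, and the maximum in the statement is $DH/(32K)$. With probability at least $1-4\delta\ge\delta$, all samples are zero. In that case $\bar x^K\ge D/2$, so $f(\bar x^K)\ge\mu D^2/8=DH/(32K)$.

Suppose next that $\alpha H\ge2D$. Then $\mu=1/(2\alpha K)$, and the maximum is $\alpha H^2/(64K)$. Consider the event that exactly one $j<K$ has $S_j=1$ and that this $j$ is at most $m$. Its probability is

$$(m+1)q(1-q)^{K-1}\ge2\delta(1-4\delta)\ge\delta .$$

On this event $x^j\in[D/2,D]$, so $x^{j+1}\in[-\alpha H,-\alpha H/2]$. All iterates $x^{j+1},\dots,x^K$ then lie in $[-\alpha H,-\alpha H/4]$. Hence $f(\bar x^K)\ge\mu\alpha^2H^2/32=\alpha H^2/(64K)$.

Along all these trajectories $|g_k|\le2H$. With $C\equiv-4\alpha H^2$ we thus have $\alpha g_k^2\le f(x^k;S_k)-C$, so `ProxSPS` takes exactly the `SGD` steps. ∎

## B Auxiliary Lemma

**Lemma 8.** For $p\in(1,2]$, $a\in\mathbb R$ and $b,c\ge0$,

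$$\exp(\min\{1,a+b+c\})\le1+a+|a|^p+e\,b^{p/2}+e\,c .$$

*Proof.* Let $\chi(u):=\exp(\min\{1,u\})$. We first check that $\chi(a)\le1+a+|a|^p$.

- If $|a|\le1$, then $e^a\le1+a+a^2\le1+a+|a|^p$.
- If $a>1$, then $\chi(a)=e<3\le1+a+|a|^p$.
- If $a<-1$, then $\chi(a)\le1\le1+a+|a|^p$.

The function $\chi$ is $e$-Lipschitz and takes values in $(0,e]$. Hence

$$\chi(a+b+c)\le\chi(a)+e\min\{b,1\}+e\,c .$$

Finally, $\min\{b,1\}\le b^{p/2}$. ∎
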